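# PAC Learning with Arbitrary Label Queries: Sharp Query Complexity in the Realizable Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner sees unlabeled i.i.d. instances and asks questions about their labels, chosen from a fixed family. It may, for example, request a label, check a guess, or ask whether the label lies in a given set. We determine the optimal number of questions in the realizable setting, up to polylogarithmic factors, for every concept class with finitely many labels, every family of questions, and every accuracy $\epsilon$.

The answer is a weighted pseudo-box dimension whose coordinates are *blocks* of about $1/\epsilon$ instances. It extends the bandit DS dimension (BDS) of Hanneke, Meng, Moran and Shaeiri. The result is new already for ordinary binary active learning, where the bounds in terms of the VC dimension $d$ and the star number can differ by a factor of $\min\{d,1/\epsilon\}$. In that case the label complexity turns out to be a bandit DS dimension, namely that of locating a classifier's mistake inside a block.

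The same tools show that the bandit sample complexity $\widetilde O(\mathrm{BDS}/\epsilon)$ is attained in polynomial time, given an oracle that only reports whether a labeled sample is realizable.

## 1 Introduction

In active learning, unlabeled data are free, and information about labels is bought one question at a time. Instances come from an unknown distribution $\mathcal D$ on $\mathcal X$, and are labeled by an unknown target $h^\star$ from a known class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with $K$ labels. The learner repeatedly selects one of its instances $x$ and a question $Q$ from a fixed family $\mathcal Q$, and is told $Q(h^\star(x))$. It must return a classifier of error at most $\epsilon$.

If the only question is "what is the label?", this is classical pool-based active learning. If the questions have the form "is the label $y$?", it is bandit feedback with retries. Questions about a taxonomy, or about thresholds on an ordered label, are further examples. In all of them the class and the family interact: which question is worth asking depends on which labels are still plausible, and that depends on what was learned at other instances.

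This paper answers the following question.

> *For a given concept class, family of questions and accuracy, what is the smallest number of questions that guarantees this accuracy?*

To our knowledge, this was open even for binary labels. For a class with VC dimension $d$ and star number $\mathfrak s$, Hanneke and Yang (2015) placed the label complexity between
$$\Omega\big(d+\min\{\mathfrak s,1/\epsilon\}\big)\qquad\text{and}\qquad \widetilde O\big(\min\{\mathfrak s,d/\epsilon\}\big).$$
The upper bound can be nearly the square of the lower bound. Both ends occur, so closing the gap requires a new parameter.

For general yes/no questions, Hutton, Melrod and Shao (2026) introduced a query dimension $D_{\mathcal Q}$. With one question per example, they proved the bounds $\Omega(D_{\mathcal Q}/\epsilon)$ and $\widetilde O(D_{\mathcal Q}^2/\epsilon)$, which are again quadratically apart.

### 1.1 Overview of the Main Results

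Our starting point is the characterization of bandit PAC learning by Hanneke, Meng, Moran and Shaeiri (2026a). Take a finite set $V$ of label vectors realized by $\mathcal H$. Fixing all coordinates but one leaves a *line* of possible labels, and $V$ is a *pseudo-box* if every line has at least two labels. The bandit DS dimension charges $|C|-1$ for a line $C$, takes the cheapest line in each direction, and adds over directions.

We change this in two ways.

1. A line is charged $(|C|-1)/c(C)$, where $c(C)$ is the number of its labels that one question is guaranteed to eliminate. Charging lines by a query cost is an idea of Hutton et al. (2026).
2. A coordinate is a *block* of $k$ instances, and its label is the vector of their $k$ labels.

We call the largest total charge the *query DS dimension at scale $k$*, written $\mathrm{QDS}_k(\mathcal H,\mathcal Q)$. For guess-checking questions and $k=1$, it equals $\mathrm{BDS}(\mathcal H)$. Formal definitions are in Section 3.

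**Theorem 1.1.** *Let $0<\epsilon\le 1/32$, $0<\delta\le1/16$ and $k_\epsilon=\lceil 1/(32\epsilon)\rceil$. For every class $\mathcal H$ and every query family $\mathcal Q$, the optimal number of queries satisfies*
$$\mathbf q_{\mathcal H,\mathcal Q}(\epsilon,\delta)\in\widetilde\Theta\big(\mathrm{QDS}_{k_\epsilon}(\mathcal H,\mathcal Q)\big).$$
*The hidden factors are polylogarithmic in $K$, $1/\epsilon$ and $1/\delta$, and do not otherwise depend on $\mathcal H$ or $\mathcal Q$.*

For example, let $\mathcal H$ consist of the subsets of size at most $d$ of an infinite domain. Take $d$ disjoint blocks and allow at most one positive point in each. This gives $\mathrm{QDS}_k\ge dk$. In contrast, the class that is arbitrary on $d$ fixed points and has at most one other positive point is learned with $\widetilde O(d+1/\epsilon)$ labels. The two classes have infinite star number and almost the same VC dimension, and $\mathrm{QDS}_k$ separates them.

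For binary classes the characterization has a simple form. Fix $f\in\mathcal H$. Each $h\in\mathcal H$ assigns to a block of $k$ instances the position of its only disagreement with $f$. The label is $0$ if there is no disagreement, and undefined if there are several. Call the resulting partial multiclass class $\mathcal H_f^{(k)}$. Requesting the label at position $j$ amounts to making the bandit guess "$j$".

**Corollary 1.2.** *For $\epsilon,\delta$ as above, the minimax label complexity of realizable active learning of any binary class $\mathcal H$ is*
$$\widetilde\Theta\Big(\sup_{f\in\mathcal H,\;k\le k_\epsilon}\mathrm{BDS}\big(\mathcal H_f^{(k)}\big)\Big).$$

Our second theorem concerns the original bandit protocol, with one guess per example. The learner of Hanneke et al. (2026a) orients one-inclusion hypergraphs, which can be exponentially large. The standard efficient alternative, uniform guessing followed by empirical risk minimization, has the guarantee $\widetilde O(K\,\mathrm{ND}(\mathcal H)/\epsilon)$, where ND is the Natarajan dimension. The product $K\,\mathrm{ND}(\mathcal H)$ can be quadratic in $\mathrm{BDS}(\mathcal H)$. We show that this loss is unnecessary.

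**Theorem 1.3.** *A single algorithm learns every class $\mathcal H$ from $\widetilde O(\mathrm{BDS}(\mathcal H)/\epsilon)$ rounds of bandit feedback. It runs in polynomial time, and accesses $\mathcal H$ only by asking whether a labeled sample is realizable.*

We prove this for a more general protocol, in which the learner displays a set of labels from a fixed family and sees the true label if it was displayed. Theorem 4.3 gives matching upper and lower bounds for every such family.

### 1.2 Overview of the Techniques

**Light lists.** Under bandit feedback, a list of candidate labels is useful when it is short. For general questions the right property is that the list is *$\tau$-light*: for every subset of it, some question eliminates a $1/\tau$ fraction of that subset. Our key lemma shows that, in a class of dimension $D$, $\tau$-light lists can be weakly learned from $\widetilde O(D/\tau)$ labeled examples. The proof conditions on enough labels to make the remaining ones nearly independent. Convex duality then reduces the problem to counting labelings inside a product set, which a Sauer-type lemma handles.

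**A cascade without verification.** Like the ListCascade algorithm of Hanneke et al. (2026a), we use each list to label data for a cheaper list. Halving $\tau$ doubles the number of examples needed and halves the cost of each. The new difficulty is that a label missing from the list is silently decoded as a wrong one. Minimizing empirical error could double the error in every epoch. We instead take a greedy union of lists, which makes the error grow additively.

**Blocks.** If the current classifier has error $\alpha$, a block of about $1/(64\alpha)$ instances rarely contains two of its mistakes. Locating and correcting a single mistake is a problem with only $O(K/\alpha)$ labels. Solving it to *constant* accuracy halves $\alpha$.

**The backward sweep.** For Theorem 1.3 we delete the training examples from last to first. Whenever the deleted label is too ambiguous, we insert a random consistent label in its place. The key lemma bounds the number of insertions, and is used only in the analysis. The remaining steps define list predictors that can be computed with the oracle.

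**Lower bound.** We draw the target uniformly from a pseudo-box of blocks. An accurate classifier must label most blocks perfectly, and each block needs its own questions even if all the others are revealed.

## 2 Related Work

**Active and exact learning.** General query bounds use the extended teaching dimension (Hegedűs, 1995; Hanneke, 2007) or the splitting index (Dasgupta, 2005). Their upper and lower bounds differ by roughly $\log|\mathcal H|$ or the VC dimension. Hanneke and Yang (2015) related the worst cases of these parameters to the star number. For binary questions, our charge for a single line is the density ratio of Bshouty and Makhoul (2018). Small random subsamples were used by Hanneke (2007). Our contribution is that adding these ratios over a pseudo-box of blocks removes the gap.

**Bandit and query feedback.** The bandit PAC model is due to Daniely et al. (2015). Pseudo-boxes, the cascade of lists, and the one-coordinate-at-a-time lower bound come from Hanneke et al. (2026a). Zhang, Yang and Wang (2026) refined those bounds, and their logarithmic factors are better than the ones in Theorem 1.3.

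Hutton et al. (2026) is the closest work to Theorem 1.1. Their cost of a line is defined by decision trees. A tree of depth $t$ splits a line $C$ into at most $1+t\,c(C)$ cells, so $\mathrm{QDS}_1\le D_{\mathcal Q}$. At constant accuracy, our upper bound is therefore linear in their dimension, where theirs is quadratic. Our learner may ask several questions about one instance, so we do not settle their one-question-per-example problem.

**List learning and oracles.** List learnability was characterized by Charikar and Pabbaraju (2023), and Pabbaraju (2026) found its optimal sample complexity. Lemma 4.4 is a non-uniform version of the Sauer lemma of Hanneke et al. (2026b), proved by their polynomial method. Unions of lists that capture the correct predictions of a hypothesis appear in Cohen et al. (2025). Daskalakis and Golowich (2024) studied the yes/no oracle under full information, using random walks on the one-inclusion graph. They raised its use in contextual bandits as a direction.

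The conditioning step in Lemma 4.6 is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Its duality step is the entropy splitting of Csiszár et al. (1990).

## 3 Preliminaries

Let $\mathcal Y=[K]$ with $K\ge2$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ contain at least two hypotheses. The error of $h$ is $\Pr_{x\sim\mathcal D}[h(x)\ne h^\star(x)]$. We write $\log$ for the binary logarithm. Implied constants are universal, and the usual measurability conditions are assumed.

A *query* is a function on $\mathcal Y$. We assume that any two labels are distinguished by some query in $\mathcal Q$. This loses nothing: two indistinguishable labels make learning impossible if both can occur at one instance, and can be merged otherwise.

**Definition 3.1 (Query complexity).** An active learner sees an unlimited i.i.d. sequence $x_1,x_2,\dots$ from $\mathcal D$. It adaptively chooses pairs $(t,Q)$ with $Q\in\mathcal Q$, and receives $Q(h^\star(x_t))$. We let $\mathbf q_{\mathcal H,\mathcal Q}(\epsilon,\delta)$ be the least $q$ for which some randomized learner makes at most $q$ queries and, for all $\mathcal D$ and $h^\star\in\mathcal H$, has error at most $\epsilon$ with probability at least $1-\delta$.

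**Definition 3.2 (Slate feedback).** Let $\mathcal A$ be a family of subsets of $\mathcal Y$, called slates, whose union is $\mathcal Y$. In each round the learner sees a fresh $x\sim\mathcal D$ and chooses one slate. It observes $h^\star(x)$ if this label is in the slate, and $\bot$ otherwise. Singleton slates give bandit feedback.

We state the combinatorial notions for a *partial class* $\mathcal G$ on a domain $\mathcal Z$. Each $z\in\mathcal Z$ has a label set $\mathcal Y_z$ of size at most $M$, where $M\ge2$. Each concept maps $z$ into $\mathcal Y_z$ or is undefined at $z$. A labeled sequence is *realizable* if one concept is defined on it and agrees with it. We write $\mathcal G|_S$ for the realizable labelings of a sequence $S$, and $\mathcal G(z)$ for the realizable labels of $z$. Throughout,
$$L=\lceil\log M\rceil .$$

A *capacity* is a function $c$ on nonempty finite sets of labels that is monotone under inclusion and equals $1$ on singletons.

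**Definition 3.3 (Weighted pseudo-box dimension).** Let $S=(z_1,\dots,z_d)$ and $\emptyset\ne V\subseteq\mathcal G|_S$. The line through $v\in V$ in direction $i$ is
$$V_i(v)=\{u_i:\ u\in V,\ u_j=v_j\text{ for all }j\ne i\}.$$
The set $V$ is a *pseudo-box* if all its lines have at least two elements. Its *weight* is $\sum_iN_i$, where
$$N_i=\min_{v\in V}\frac{|V_i(v)|-1}{c(V_i(v))}.$$
We let $\dim_c(\mathcal G)$ be the supremum of these weights, or $0$ if there is no pseudo-box. For $c\equiv1$, this is $\mathrm{BDS}(\mathcal G)$.

**Definition 3.4 (Query and slate DS dimensions).** A *block* is a tuple $b\in\mathcal X^k$. Let $\mathcal H^{(k)}$ be the class of maps $b\mapsto h(b)=(h(b_1),\dots,h(b_k))$ with $h\in\mathcal H$. For $C\subseteq\mathcal Y^k$ with $|C|\ge2$, let
$$c_{\mathcal Q}(C)=\max_{j\in[k],\,Q\in\mathcal Q}\ \min_a\ \big|\{u\in C:Q(u_j)\ne a\}\big|,$$
and let $c_{\mathcal Q}=1$ on singletons. For $C\subseteq\mathcal Y$, let $c_{\mathcal A}(C)=\max_{A\in\mathcal A}|A\cap C|$. Both are capacities. Define
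$$\mathrm{QDS}_k(\mathcal H,\mathcal Q)=\dim_{c_{\mathcal Q}}(\mathcal H^{(k)}),\qquad \mathrm{SDS}(\mathcal H,\mathcal A)=\dim_{c_{\mathcal A}}(\mathcal H).$$

Padding a block by repeating an entry shows that $\mathrm{QDS}_k$ is nondecreasing in $k$.

**Definition 3.5 (Localization).** For $f\in\mathcal H$ and $b\in\mathcal X^k$, let $\mathcal Y_b\subseteq\mathcal Y^k$ be the Hamming ball of radius one around $f(b)$. It has at most $M=kK$ elements. The partial class $\mathcal H^{(k)}_f$ is obtained from $\mathcal H^{(k)}$ by declaring $h(b)$ undefined when it is outside $\mathcal Y_b$. Put
$$\mathrm{QDS}^{\rm loc}_k=\sup_{f\in\mathcal H,\ k'\le k}\dim_{c_{\mathcal Q}}\big(\mathcal H_f^{(k')}\big).$$

Every pseudo-box of $\mathcal H_f^{(k')}$ is one of $\mathcal H^{(k')}$. Also $\mathcal H_f^{(1)}=\mathcal H$, and a Natarajan cube has weight one per coordinate. Hence
$$1\le \mathrm{ND}(\mathcal H)\le\mathrm{QDS}_k^{\rm loc}\le\mathrm{QDS}_k. \tag{1}$$

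**Definition 3.6 (Light sets and scores).** A set $F$ of labels is *$\tau$-light* if $|C|\le\tau\,c(C)$ for all nonempty $C\subseteq F$. A *score* at $z$ is a function $g:\mathcal Y_z\to[0,1]$ with $\sum_{y\in C}g(y)\le c(C)$ for all nonempty $C\subseteq\mathcal Y_z$.

Any subset of $\mathcal G(z)$ with two or more elements is a pseudo-box with one coordinate. Therefore
$$\mathcal G(z)\text{ is }(\dim_c(\mathcal G)+1)\text{-light}. \tag{2}$$

## 4 Algorithm and Analysis

We first give the quantitative statements. Recall that $k_\epsilon=\lceil1/(32\epsilon)\rceil$.

**Theorem 4.1 (Query complexity upper bound).** *Let $\epsilon,\delta\in(0,1/2]$ and $D=\mathrm{QDS}^{\rm loc}_{k_\epsilon}<\infty$. Then*
$$\mathbf q_{\mathcal H,\mathcal Q}(\epsilon,\delta)=O\Big(D\log^{11}\frac K\epsilon+D\log^4\frac K\epsilon\,\log\frac1\delta\Big).$$
*The learner outputs a member of $\mathcal H$ and uses $\widetilde O(\mathrm{ND}(\mathcal H)/\epsilon)$ unlabeled instances.*

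**Theorem 4.2 (Query complexity lower bound).** *For $0<\epsilon\le1/32$ and $0<\delta\le1/16$,*
$$\mathbf q_{\mathcal H,\mathcal Q}(\epsilon,\delta)\ge\mathrm{QDS}_{k_\epsilon}(\mathcal H,\mathcal Q)/32 .$$

Together with (1), these prove Theorem 1.1, and show that it also holds with $\mathrm{QDS}^{\rm loc}$. For binary labels, at most one element of $\mathcal Y_b$ differs from $f(b)$ at any given position. So $c_{\mathcal Q}\equiv1$ on subsets of $\mathcal Y_b$, and Corollary 1.2 follows.

A *consistency oracle* reports whether a labeled sample is realizable by $\mathcal H$.

**Theorem 4.3 (Slate feedback in polynomial time).** *Let $D=\mathrm{SDS}(\mathcal H,\mathcal A)<\infty$.*

*(a) There is an algorithm that is given only $\mathcal A$, a number of rounds $T$ and a consistency oracle. It runs in time $\mathrm{poly}(T,K,|\mathcal A|)$ and makes at most $2KT$ oracle calls. Its output can be evaluated with at most $KT$ calls. For $\epsilon,\delta\in(0,1/2]$, its error is at most $\epsilon$ with probability at least $1-\delta$ whenever*
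$$T\ge C_0\,\frac{D}{\epsilon}\,\log^5K\,\log^2\frac K{\epsilon\delta},$$
*where $C_0$ is a universal constant.*

*(b) If $\mathcal H$ has a pseudo-box with at least two coordinates and $c_{\mathcal A}$-weight $N$, then for $\epsilon,\delta\le1/16$ every learner needs at least $N/(128\epsilon)$ rounds.*

Singleton slates give Theorem 1.3. The two parts match up to logarithmic factors whenever $D$ is attained on at least two coordinates, which is the non-triviality condition of Hanneke et al. (2026a).

### 4.1 Learning Scores

In this subsection, $\mathcal G$ is any partial class, $c$ is any capacity, and $\dim_c(\mathcal G)\le D$ with $0<D<\infty$. Two vectors are *$i$-neighbors* if they differ exactly in coordinate $i$.

**Lemma 4.4 (Non-uniform Sauer lemma).** *Let $W\subseteq[M]^n$, and let $\ell_1,\dots,\ell_n\ge1$ and $d\ge0$ be integers. Suppose that for no $J\subseteq[n]$ of size $d+1$ does the projection $W|_J$ contain a nonempty set in which every vector has at least $\ell_i$ $i$-neighbors for each $i\in J$. Then*
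$$|W|\le\sum_{J\subseteq[n],\,|J|\le d}M^{|J|}\prod_{i\notin J}\ell_i .$$

The proof is in Appendix A.

**Lemma 4.5 (Counting inside a product).** *For every $S=(z_1,\dots,z_n)$ and all nonempty $C_i\subseteq\mathcal Y_{z_i}$,*
$$\Big|\mathcal G|_S\cap\prod_iC_i\Big|\le\Big(4+\frac{4DL}n\Big)^n\prod_ic(C_i).$$

*Proof.* Let $W$ be the set on the left, identifying each $C_i$ with a subset of $[M]$. Put $N=DL/n$ and $\ell_i=\lceil Nc(C_i)\rceil\le(N+1)c(C_i)$.

Suppose that in a nonempty subset of $W|_J$, every vector has at least $\ell_i$ $i$-neighbors for each $i\in J$. This subset is a pseudo-box of $\mathcal G$. Its lines in direction $i$ lie in $C_i$, so by monotonicity of $c$ its weight is at least $N|J|$. Hence $|J|\le D/N=n/L$.

Lemma 4.4 with $d=\lfloor n/L\rfloor$ now gives $|W|\le2^nM^{d}\prod_i\ell_i\le4^n\prod_i\ell_i$. ∎

For $\beta\ge44$, define
$$m(\beta)=L\,\lceil44DL/\beta\rceil .$$

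**Lemma 4.6 (Key lemma).** *Let $\beta\ge44$ and $m=m(\beta)$, and let $Z\subseteq\mathcal Z$ be finite. There are scores $g_R(\cdot\mid z)$, indexed by $z\in Z$ and by all multisets $R$ of $m$ labeled examples over $Z$, with the following property. For every nonempty realizable sequence $S$ over $Z$, some multiset $R$ of examples of $S$, with repetition allowed, satisfies*
$$\frac1{|S|}\sum_{(z,y)\in S}\ln\frac1{g_R(y\mid z)}\le\ln\beta .$$

*Proof.* Put $n=\lceil44DL/\beta\rceil$, so that $m=nL$.

*Step 1: duality at one instance.* Let $\mu$ be a distribution on $\mathcal Y_z$ with support $B$. Maximize $\sum_{y\in B}\mu(y)\ln g(y)$ subject to $\sum_{y\in C}g(y)/c(C)\le1$ for all nonempty $C\subseteq B$. The maximizer $g$ is positive on $B$. Extended by zero, it is a score. The Karush–Kuhn–Tucker conditions give multipliers $a_C\ge0$, supported on tight constraints, such that
$$\lambda(y):=\frac{\mu(y)}{g(y)}=\sum_{C\ni y}\frac{a_C}{c(C)}\qquad(y\in B). \tag{3}$$
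Multiplying by $g(y)$ and summing over $y$ shows that $\sum_Ca_C=1$.

*Step 2: minimax.* A *rule* maps an ordered $m$-tuple $R$ of labeled examples and a point $z\in Z$ to a score $g_R(\cdot\mid z)$ whose values are at least $1/(2M)$. The rules form a compact convex set.

For a distribution $P$ over labeled examples on $Z$ with realizable support, let the loss of a rule be $\mathbb E\ln(1/g_R(y\mid z))$, where $(R,(z,y))\sim P^{m+1}$. The loss is continuous and convex in the rule, and linear in $P^{m+1}$. The mixtures of the laws $P^{m+1}$ form a compact convex set of finite dimension.

We claim that one rule has loss at most $\ln\beta$ for every $P$. By the minimax theorem, it suffices to find such a rule for each mixture. So fix an exchangeable, almost surely realizable sequence $(Z_i,Y_i)_{i\le m+1}$, and write $\bar Z=(Z_1,\dots,Z_{m+1})$.

*Step 3: conditioning.* For $0\le t\le m$, let $H_t$ be the conditional entropy, in nats, of $Y_{t+1}$ given $(\bar Z,Y_1,\dots,Y_t)$. By exchangeability, it does not change if $Y_{t+1}$ is replaced by any $Y_i$ with $i>t$. Conditioning reduces entropy, so
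$$L\ge H_0\ge H_1\ge\dots\ge H_m\ge0 .$$
Hence some $t\in\{0,n,\dots,(L-1)n\}$ has $H_t-H_{t+n}\le1$.

Let $I=\{t+1,\dots,t+n\}$. Let $\mu$ be the conditional law of $Y_I$ given $(\bar Z,Y_1,\dots,Y_t)$, with marginals $\mu_i$. By the chain rule,
$$\mathbb E\ln\frac{\mu(Y_I)}{\prod_{i\in I}\mu_i(Y_i)}=nH_t-\sum_{s=t}^{t+n-1}H_s\le n. \tag{4}$$

*Step 4: counting.* Apply Step 1 to each $\mu_i$, obtaining $g_i$ and $\lambda_i$. Then
$$\sum_{i\in I}\ln\frac1{g_i(Y_i)}=\ln\frac{\prod_i\lambda_i(Y_i)}{\mu(Y_I)}+\ln\frac{\mu(Y_I)}{\prod_i\mu_i(Y_i)} .$$
By Jensen's inequality, the conditional expectation of the first term on the right is at most $\ln\sum_{v\in\operatorname{supp}\mu}\prod_i\lambda_i(v_i)$. Draw sets $C_i$ independently according to the multipliers in (3). By Lemma 4.5,
$$\sum_{v\in\operatorname{supp}\mu}\prod_i\lambda_i(v_i)=\mathbb E_{(C_i)}\frac{|\operatorname{supp}\mu\cap\prod_iC_i|}{\prod_ic(C_i)}\le\Big(4+\frac{4DL}n\Big)^n.$$
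Together with (4), this shows that some $i\in I$ has $\mathbb E\ln(1/g_i(Y_i))\le\ln\big(4e(1+DL/n)\big)$.

The score $g_i$ is a function of $Z_i$ and the other $m$ examples. Its average with the constant score $1/M$ therefore defines a rule. By exchangeability, the loss of this rule is at most $\ln\big(8e(1+DL/n)\big)$. Since $8e(1+DL/n)\le22+\beta/2\le\beta$, the claim follows.

Finally, average the minimax rule over the orderings of $R$. By convexity, this does not increase its loss for any $P$. Taking $P$ uniform on $S$ proves the lemma. ∎

Define the lists
$$F_R(z)=\{y\in\mathcal Y_z:\ g_R(y\mid z)\ge1/(e\beta)\}.$$
We say that $F_R$ *covers* $(z,y)$ if $y\in F_R(z)$. These lists have two properties.

- **(P1)** If $e\beta\le M$, then for every realizable $S$, some $R$ taken from $S$ covers at least a $1/L$ fraction of $S$. Indeed, the losses in Lemma 4.6 are nonnegative, so by Markov's inequality the covered fraction is at least $1/(1+\ln\beta)\ge1/L$.
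- **(P2)** A union of $p$ lists $F_{R_j}(z)$ is $pe\beta$-light. Indeed, a subset $C$ of the union satisfies $|C|/(e\beta)\le\sum_j\sum_{y\in C}g_{R_j}(y\mid z)\le p\,c(C)$.

### 4.2 Proof of Theorem 4.1

Fix $f\in\mathcal H$, a block size $k\le k_\epsilon$, and a finitely supported distribution $P$ on instances that the learner holds. Let $\mathcal G=\mathcal H_f^{(k)}$, $c=c_{\mathcal Q}$ and $M=kK$. We apply Section 4.1 with $Z$ equal to the support of $P^k$.

**Decoding.** Given a block $b$ and a $\tau$-light list $F(b)\subseteq\mathcal Y_b$, start with $C=F(b)$. While $|C|\ge2$, ask a query attaining $c_{\mathcal Q}(C)$, and delete the candidates that contradict the answer. Return the surviving candidate, or $f(b)$ if there is none.

Break ties deterministically, and call the result $\tilde y(b)\in\mathcal Y_b$. Each query multiplies $|C|$ by at most $1-1/\tau$. So decoding uses at most $2\tau L$ queries, and
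$$h^\star(b)\in F(b)\ \Longrightarrow\ \tilde y(b)=h^\star(b). \tag{5}$$

Below, $C_1$ and $C_2$ are sufficiently large universal constants.

> **Algorithm 1: RobustCascade$(f,k,P,\delta')$**
>
> 1. Set $\theta=2^{-15}/L$, $p=L/\theta$, $\tau=\min\{M,D+1\}$, and $F(b)=\mathcal G(b)$ for all $b$.
> 2. While $\beta:=\tau/(2ep)\ge44$, run the following epoch.
>    - Set $m=m(\beta)$ and $n=\lceil C_1\theta^{-1}(pm\ln(p/\theta)+\ln(L/\delta'))\rceil$.
>    - Draw $b_1,\dots,b_n\sim P^k$. Decode them with $F$ to obtain the examples $(b_t,\tilde y(b_t))$.
>    - For $j=1,\dots,p$, choose a multiset $R_j$ of $m$ of these examples so that $F_{R_j}$ covers as many examples as possible among those not covered by $F_{R_1},\dots,F_{R_{j-1}}$.
>    - Replace $F$ by $\bigcup_jF_{R_j}$ and $\tau$ by $\tau/2$.
> 3. Return $F$.

Define $\operatorname{miss}(F)=\Pr_{b\sim P^k}[h^\star(b)\in\mathcal Y_b\setminus F(b)]$.

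**Lemma 4.7.** *Algorithm 1 makes $O(DL^{10}+DL^2\log(1/\delta'))$ queries and returns $O(L^2)$-light lists. With probability at least $1-\delta'$, they satisfy $\operatorname{miss}(F)\le2^{-14}$.*

*Proof.* The initial lists are $\tau$-light by (2), and they miss nothing. By (P2), the lists remain $\tau$-light after each epoch. There are at most $L$ epochs, and at the end $\tau<88ep=O(L^2)$.

Consider an epoch that replaces $F$ by $F'$, and condition on the earlier epochs. Then $\tilde y$ is a fixed function. Call a block *correct* if $\tilde y(b)=h^\star(b)$, and let
$$E(F')=\{b:\ b\text{ is correct and }\tilde y(b)\notin F'(b)\}.$$

At most $\theta n$ of the sampled blocks lie in $E(F')$. Otherwise, more than $\theta n$ correct examples were uncovered before each greedy choice. Correct examples are realizable by $\mathcal G$, and $e\beta\le\tau\le M$. So by (P1), every choice covered more than $\theta n/L$ new examples. The $p$ choices would then cover more than $n$ examples, which is impossible.

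We pass to the distribution by a compression argument. Fix the $p$ multisets of indices that define $F'$. There are at most $\binom{n+m-1}m^p\le(2en/m)^{pm}$ possibilities. Conditioning on the indexed blocks determines $F'$, and leaves at least $n-pm\ge3n/4$ independent blocks. If $P^k(E(F'))>2\theta$, then by Lemma B.1 the probability that at most $\theta n$ of them lie in $E(F')$ is at most $e^{-\theta n/12}$. Our choice of $n$ ensures that
$$(2en/m)^{pm}e^{-\theta n/12}\le\delta'/L .$$
So $P^k(E(F'))\le2\theta$ with probability at least $1-\delta'/L$. In that case, (5) gives
$$\operatorname{miss}(F')\le\operatorname{miss}(F)+2\theta .$$
Summing over the epochs gives $\operatorname{miss}(F)\le2\theta L=2^{-14}$.

It remains to count queries. Since $\beta\le D+1\le2D$, we have $m\le88DL^2/\beta$, and so $\tau m=O(DL^4)$. An epoch uses at most
$$2\tau Ln=O\big(DL^8\log(2L)+\tau L^2\log(L/\delta')\big)$$
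queries. There are at most $L$ epochs, and the values of $\tau$ sum to at most $4D$. ∎

We now use the cascade to halve the error repeatedly.

> **Algorithm 2: BlockCascade$(\epsilon,\delta)$**
>
> 1. Draw an unlabeled pool of the size given by Lemma B.3 for accuracy $\epsilon$ and failure probability $\delta/4$. Let $P$ be its empirical distribution.
> 2. Choose any $f\in\mathcal H$. Set $J=\lceil\log(2/\epsilon)\rceil$ and $\delta'=\delta/(4J)$.
> 3. For $\alpha=1,\frac12,\frac14,\dots$, as long as $\alpha>\epsilon/2$, run the following phase.
>    - Set $k=\lceil1/(64\alpha)\rceil$ and $L=\lceil\log(kK)\rceil$. Let $F=\text{RobustCascade}(f,k,P,\delta')$.
>    - Draw $n=\lceil C_2(DL^2+\log(1/\delta'))\rceil$ new blocks from $P^k$, and decode them with $F$.
>    - Replace $f$ by a member of $\mathcal H$ with the fewest disagreements with the $nk$ decoded labels.
> 4. Return $f$.

Since $\alpha>\epsilon/2$, every phase has $k\le k_\epsilon$, as Lemma 4.7 requires.

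**Lemma 4.8.** *If $f$ has error at most $\alpha$ under $P$ at the start of a phase, then with probability at least $1-3\delta'$ its replacement has error at most $\alpha/2$ under $P$.*

*Proof.* Condition on the event of Lemma 4.7. For $b\sim P^k$, let $r(b)$ be the Hamming distance between $f(b)$ and $h^\star(b)$. This is a binomial variable with $k$ trials and success probability at most $\alpha$. Let $X(b)$ be the Hamming distance between $\tilde y(b)$ and $h^\star(b)$. Since $\tilde y(b)\in\mathcal Y_b$, we always have $X\le r+1$.

If $r\le1$, then $X=0$ unless $F$ misses the label, and $X\le2$ in any case. If $r\ge2$, then $X\le r+1\le\frac32r(r-1)$. Using $(k-1)\alpha\le1/64\le k\alpha$, we obtain
$$\mathbb EX\le2\cdot2^{-14}+\tfrac32k(k-1)\alpha^2\le\frac{k\alpha}{128}+\frac{3k\alpha}{128}=\frac{k\alpha}{32}.$$
Also $k\alpha\le2$, so $\mathbb Ee^X\le\exp(1+(e-1)k\alpha)\le e^5$. By Lemma B.2 with $a=3k\alpha/32$, with probability at least $1-\delta'$ at most $nk\alpha/8$ decoded labels are wrong.

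On this event, the new hypothesis also has at most $nk\alpha/8$ disagreements with the decoded labels. It therefore differs from $h^\star$ on at most an $\alpha/4$ fraction of the $nk$ instances.

These instances are i.i.d. from $P$. Moreover $nk\ge n/(64\alpha)$, and $\mathrm{ND}(\mathcal H)\log K\log(2/\alpha)=O(DL^2)$ by (1). So Lemma B.3 applies with $\gamma=\alpha/2$ and failure probability $\delta'$, which proves the claim. ∎

*Proof of Theorem 4.1.* There are at most $J$ phases. By Lemma 4.8, with probability at least $1-3\delta/4$, the final $f$ has error at most $\epsilon/2$ on the pool. By Lemma B.3, with probability at least $1-\delta/4$, every such member of $\mathcal H$ has error at most $\epsilon$ under $\mathcal D$.

By Lemma 4.7, each block in the last part of a phase is decoded with $O(L^3)$ queries. A whole phase therefore uses $O(DL^{10}+DL^3\log(1/\delta'))$ queries. Both $L$ and $J$ are $O(\log(K/\epsilon))$, and the stated bound follows. ∎

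### 4.3 Proof of Theorem 4.2

Let $k=k_\epsilon$. Since $\epsilon\le1/32$, we have $k\epsilon\le1/16$. Take a pseudo-box $V$ of $\mathcal H^{(k)}$ on blocks $b^1,\dots,b^d$, with coordinate weights $N_i$ and total weight $N$.

Let $\mathcal D$ choose block $i$ with probability $N_i/N$, and then a uniformly random position in that block. Draw $v$ uniformly from $V$, and let $h^\star\in\mathcal H$ be a fixed hypothesis realizing $v$.

Consider an $(\epsilon,\delta)$-learner that makes at most $q$ queries. Let $G_i$ be the event that its output is correct on all of $b^i$. Error at most $\epsilon$ forces the blocks containing a mistake to have total probability at most $k\epsilon\le1/16$. Hence
$$\sum_i\frac{N_i}N\Pr[G_i]\ge\Big(\frac{15}{16}\Big)^2>\frac78. \tag{6}$$

Let $q_i$ count the queries at instances that occur in $b^i$ and in no other block. Then $\sum_iq_i\le q$.

Fix $i$, and condition on the learner's randomness, the unlabeled sequence, and all coordinates of $v$ except the $i$-th. Now $v_i$ is uniform on a line $C$, and every query not counted by $q_i$ has a determined answer.

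Run the learner hypothetically, answering each counted query with its most common answer on $C$. For $t\ge0$, the first $\lfloor t\rfloor$ such answers contradict at most $t\,c_{\mathcal Q}(C)$ elements of $C$. All other elements of $C$ produce the same run until the learner either stops or makes one more counted query. So at most one of them can have both $G_i$ and $q_i\le t$. It follows that the conditional probability of this event is at most
$$\frac{1+t\,c_{\mathcal Q}(C)}{|C|}\le\frac12+\frac t{N_i}.$$

Take $t=N_i/4$. By Markov's inequality, $\Pr[G_i]\le3/4+4\,\mathbb E[q_i]/N_i$. The left side of (6) is therefore at most $3/4+4q/N$, which gives $q\ge N/32$. Taking the supremum over $V$ finishes the proof. ∎

### 4.4 Proof of Theorem 4.3

Here $\mathcal G=\mathcal H$, $M=K$ and $c=c_{\mathcal A}$. Every coordinate of a pseudo-box has weight at least $1/2$. So $D\ge1/2$, and no pseudo-box has more than $\lfloor2D\rfloor$ coordinates.

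We use two deterministic tests on a set $F\subseteq\mathcal H(x)$.

- **The $\tau$-test.** Start with $C=F$. While $C\ne\emptyset$, reject with *witness* $C$ if $|C|>\tau c(C)$, and otherwise remove from $C$ a slate attaining $c(C)$. Accept when $C$ is empty.
- **The singleton test.** Accept if $|F|\le1$. Otherwise reject with witness $F$.

Put $\bar\tau=\min\{\tau,D+1\}$. By (2), each step of an accepting $\tau$-test removes at least a $1/\bar\tau$ fraction of $C$. So an accepting $\tau$-test covers $F$ with at most $2\bar\tau L$ slates.

An *observation* is either an example $(x,h^\star(x))$ or $\bot$. The symbol $\bot$ is ignored in oracle calls.

> **Algorithm 3: Sweep$(o_1,\dots,o_n;\ \text{test})$**
>
> 1. Set $U_n=\emptyset$.
> 2. For $t=n,n-1,\dots,1$:
>    - Define $F_t(x)$ as the set of labels $y$ such that $o_1,\dots,o_{t-1}$, $U_t$ and $(x,y)$ are jointly realizable.
>    - Define $\mu_t(x)=F_t(x)$ if the test accepts $F_t(x)$, and $\mu_t(x)=\emptyset$ otherwise.
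>    - If $o_t=(x_t,y_t)$ and the test rejects $F_t(x_t)$, draw $y'_t$ uniformly from the witness. Obtain $U_{t-1}$ by inserting $(x_t,y'_t)$ into $U_t$.
>    - In all other cases set $U_{t-1}=U_t$.
> 3. Return $\mu_1,\dots,\mu_n$.

Any value $\mu_t(x)$ is computed with $K$ oracle calls. By downward induction, $o_1,\dots,o_t$ and $U_t$ are jointly realizable for every $t$. In particular, $U_0$ is realizable. Also, $y_t\in\mu_t(x_t)$ whenever $o_t\ne\bot$ and step $t$ makes no insertion.

**Lemma 4.9.** *Let $o_1,\dots,o_n$ be i.i.d. observations. Let $e_t$ be the probability that a fresh observation is an example $(x,y)$ with $y\notin\mu_t(x)$. Put $m=m(\tau/e)$ for the $\tau$-test with $\tau\ge128$, and $m=\lfloor2D\rfloor$ for the singleton test. For $\xi\in(0,1)$ and $\Lambda=\ln(e/\xi)$, with probability at least $1-2\xi$,*
$$\frac1n\sum_te_t\le\frac{3(m+1)\Lambda^2}n+3\xi K\Lambda .$$

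*Proof.* Let $\kappa$ be the number of insertions. Condition on the observations, and let $Z$ be the set of their instances. We first show that
$$\mathbb E\,2^\kappa\le\binom{nK+m}m. \tag{7}$$
This is trivial if $Z$ is empty.

For the $\tau$-test, take the scores of Lemma 4.6 with $\beta=\tau/e\ge44$. For each multiset $R$ of $m$ pairs from $Z\times\mathcal Y$, let
$$W_R=\prod_{\text{insertions }t}\tau\,g_R(y'_t\mid x_t).$$
When the witness is $C$, the corresponding factor has conditional expectation at most $\tau c(C)/|C|<1$. So $\mathbb EW_R\le1$. Since $U_0$ is realizable, Lemma 4.6 provides an $R$ with $W_R\ge(\tau/\beta)^\kappa=e^\kappa$. Summing over all $R$ proves (7).

For the singleton test, use $W_h=\prod_{\text{insertions }t}2\cdot\mathbf 1\{h(x_t)=y'_t\}$ for $h\in\mathcal H|_Z$. Again $\mathbb EW_h\le1$, and some $h$ has $W_h=2^\kappa$. Lemma 4.4 with all $\ell_i=1$ gives $|\mathcal H|_Z|\le\sum_{j\le m}\binom njK^j\le\binom{nK+m}m$. This proves (7) in both cases.

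We have $\binom{nK+m}m\le\xi^{-m}(1+\xi)^{nK+m}\le(2/\xi)^me^{\xi nK}$. By Markov's inequality, with probability at least $1-\xi$,
$$\kappa\le2(m+1)\Lambda+2\xi nK. \tag{8}$$

Next, remove the conditioning. Fix a set $I\subseteq[n]$ and labels $y'\in\mathcal Y^I$. Define $\mu_t$ and $e_t$ by the same formulas as before, using
$$U_t=\{(x_s,y'_s):s\in I,\ s>t,\ o_s\ne\bot\}.$$
Given $(o_s)_{s\in I}$, the list $\mu_t$ depends only on $o_1,\dots,o_{t-1}$. Since $(1-u)e^u\le1$, the variable
$$W_{I,y'}=\prod_{t\notin I}\exp(e_t)\,\mathbf 1\{o_t=\bot\text{ or }y_t\in\mu_t(x_t)\}$$
has expectation at most one. Hence $\mathbb E\sum_{I,y'}\xi^{|I|}W_{I,y'}\le(1+\xi K)^n$. With probability at least $1-\xi$, every term of this sum is at most $e^{\xi nK}/\xi$.

For the pair $(I,y')$ that the sweep actually produces, all the indicators equal one. Thus $\sum_{t\notin I}e_t\le\kappa\ln(1/\xi)+\xi nK+\ln(1/\xi)$. Each $t\in I$ contributes at most one, so
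$$\sum_te_t\le\kappa\Lambda+\xi nK+\Lambda .$$
Substituting (8) completes the proof. ∎

> **Algorithm 4: SweepCascade$(T)$**
>
> 1. Set $n=\lfloor T/(L+1)\rfloor$, and $\tau_j=2^{L+7-j}$ for $0\le j\le L$. Epoch $0$ has the single list $x\mapsto\mathcal H(x)$.
> 2. For $j=1,\dots,L+1$:
>    - Play $n$ rounds. On instance $x$, choose a uniformly random list of epoch $j-1$, and cover its value at $x$ using the $\tau_{j-1}$-test. Display a uniformly random slate of the cover, or any slate if the cover is empty.
>    - Run Sweep on the $n$ observations to obtain the lists of epoch $j$. Use the $\tau_j$-test if $j\le L$, and the singleton test if $j=L+1$.
> 3. Return the plurality vote of the lists of the last epoch.

*Proof of Theorem 4.3(a).* Each round and each step of a sweep uses at most $K$ oracle calls, and the tests run in polynomial time. This gives the computational claims.

Let $\phi_j(x)$ be the fraction of the lists of epoch $j$ that omit $h^\star(x)$. Thus $\phi_0=0$. Given the earlier epochs, the observations of epoch $j$ are i.i.d. In that epoch, the label of $x$ is revealed with probability at least $(1-\phi_{j-1}(x))/(2\bar\tau_{j-1}L)$. Therefore, with expectations over $x\sim\mathcal D$,
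$$\mathbb E\phi_j\le\mathbb E\phi_{j-1}+\mathbb E\big[\phi_j(1-\phi_{j-1})\big]\le\mathbb E\phi_{j-1}+2\bar\tau_{j-1}L\cdot\frac1n\sum_te_t .$$

For $j\le L$, the parameter $m$ of Lemma 4.9 is at most $L+120DL^2/\tau_j$. Hence
$$\bar\tau_{j-1}(m+1)\le(D+1)(L+1)+240DL^2=O(DL^2).$$
In the last epoch this product is at most $128(2D+1)$. Also $\sum_j\tau_j=O(K)$. By Lemma 4.9, with probability at least $1-2(L+1)\xi$,
$$\mathbb E\phi_{L+1}=O\Big(\frac{DL^5\Lambda^2}T+\xi\Lambda K^3\Big).$$

Take $\xi=(c_0\epsilon\delta/K^3)^2$ for a small universal constant $c_0$. Then the failure probability is at most $\delta$. Since $\xi\Lambda\le2\sqrt\xi$, the second term contributes at most $\epsilon/4$. The assumption on $T$ bounds the first contribution by $\epsilon/4$.

The last lists have size at most one, so their plurality vote errs at $x$ only if $\phi_{L+1}(x)\ge1/2$. Its error is therefore at most $2\,\mathbb E\phi_{L+1}\le\epsilon$. ∎

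*Proof of Theorem 4.3(b).* We adapt the construction of Hanneke et al. (2026a). Let the pseudo-box $V$ have instances $x_1,\dots,x_d$, with $N_1$ the smallest weight. Put $N'=\sum_{i\ge2}N_i\ge N/2$. Give $x_i$ probability $16\epsilon N_i/N'$ for $i\ge2$, and put the remaining probability on $x_1$. Draw the target uniformly from $V$.

Suppose that $T\le N'/(64\epsilon)$. Then each $x_i$ with $i\ge2$ is visited at most $N_i/4$ times in expectation. Condition on the instances, the learner's randomness, and the target's other coordinates. The label at $x_i$ is then uniform on a line $C$.

Let $t$ be the number of visits to $x_i$. Along the run in which all of them return $\bot$, the slates displayed at $x_i$ contain at most $t\,c(C)$ labels of $C$. All the other labels lead to the same output. So the conditional probability of being correct at $x_i$ is at most $(1+t\,c(C))/|C|\le1/2+t/N_i$. The unconditional probability is at most $3/4$.

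The error on $\{x_2,\dots,x_d\}$ thus has expectation at least $4\epsilon$, and never exceeds $16\epsilon$. It exceeds $\epsilon$ with probability at least $1/5>\delta$, and the same holds for some fixed target. ∎

## 5 Conclusion and Future Directions

Pseudo-boxes were introduced to describe bandit feedback. With weighted lines and blocks as coordinates, they determine the minimax query complexity of every realizable class under every family of label queries, up to polylogarithmic factors. This includes classical active learning. They also determine the sample complexity under slate feedback for non-trivial classes, and there the rate is attained in polynomial time from a yes/no consistency oracle.

Three questions remain. We did not optimize the exponent in Theorem 4.1, and the right power of the logarithm is unknown. The learner of that theorem is not efficient, because it must tolerate wrongly decoded labels, and we do not know whether a consistency oracle suffices for it. Finally, queries that involve several instances, such as comparisons, can connect different blocks. Our lower bound does not apply to them.

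## A Deferred Proofs

*Proof of Lemma 4.4.* The real functions on $W$ are spanned by the monomials in $w_1,\dots,w_n$ whose exponents are all below $M$. Call coordinate $i$ *high* in a monomial if its exponent is at least $\ell_i$. The number of such monomials with at most $d$ high coordinates is at most the claimed bound. It suffices to show that these already span.

Fix $J$ of size $d+1$. By the hypothesis, we can repeatedly remove from $W|_J$ a vector that has fewer than $\ell_i$ remaining $i$-neighbors for some $i\in J$. For a vector $u$ removed using direction $i$, define
$$p_u(w)=\mathbf 1\{w_{J\setminus\{i\}}=u_{J\setminus\{i\}}\}\prod_{u'}(w_i-u'_i),$$
where $u'$ ranges over the $i$-neighbors of $u$ that are removed later.

The function $p_u$ is nonzero at $u$ and vanishes at every vector removed later. So these functions form a basis of the functions on $W|_J$. Each $p_u$ is a combination of monomials in $w_J$ whose exponents are below $M$ and in which its direction $i$ is not high.

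Now take a monomial with more than $d$ high coordinates, and let $J$ consist of $d+1$ of them. Rewrite its factor in the variables $w_J$ using this basis. This expresses the monomial, as a function on $W$, as a combination of monomials with fewer high coordinates. Induction completes the proof. ∎

## B Concentration Inequalities

**Lemma B.1 (Chernoff bound).** *If $X$ is a sum of independent Bernoulli variables and $0<a<1$, then $\Pr[X\le(1-a)\mathbb EX]\le\exp(-a^2\,\mathbb EX/2)$.*

**Lemma B.2.** *Let $X_1,\dots,X_n$ be i.i.d. and nonnegative, with $\mathbb Ee^{X_1}\le e^5$. For $0<a\le1$,*
$$\Pr\Big[\frac1n\sum_iX_i\ge\mathbb EX_1+a\Big]\le\exp\Big(-\frac{na^2}{4e^5}\Big).$$

*Proof.* For $t\in[0,1]$ and $x\ge0$, we have $e^{tx}\le1+tx+t^2e^x$. Hence $\mathbb Ee^{tX_1}\le\exp(t\,\mathbb EX_1+t^2e^5)$. Apply Markov's inequality to $\exp(t\sum_iX_i)$ with $t=a/(2e^5)$. ∎

**Lemma B.3 (Relative uniform convergence).** *There is a universal constant $C$ with the following property. Let $\gamma,\delta\in(0,1/2]$ and $h^\star\in\mathcal H$, and draw*
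$$n\ge\frac C\gamma\Big(\mathrm{ND}(\mathcal H)\log K\log\frac1\gamma+\log\frac1\delta\Big)$$
*i.i.d. instances from any distribution. With probability at least $1-\delta$, every $h\in\mathcal H$ that differs from $h^\star$ on at most $\gamma n/2$ of them has error at most $\gamma$.*

This is the relative VC bound (Blumer et al., 1989), applied to the sets $\{x:h(x)\ne h^\star(x)\}$. These sets have VC dimension $O(\mathrm{ND}(\mathcal H)\log K)$ by Ben-David et al. (1995).
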